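# The Limits of Constraints in High-dimensional Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with logarithmic utility in a Merton market with $d$ stocks knows the covariance matrix, estimates the drifts, and maximises estimated utility over a fixed constraint set. We attach two numbers to this set. The first is its worst expected loss relative to the bond, over all markets with bounded volatilities. The second is its expected gain in a market with constant positive correlation and i.i.d. normal drifts. Suppose that the loss may be at most $L$, in suitable units, where $L$ is bounded away from zero and $L=o(d)$. If the drifts are not too dispersed, the largest gain over all closed convex constraints is asymptotic to
$$2b\sqrt{\frac{L\log d}{1-d^{-1/L}}}$$
for an explicit constant $b$, and an $L_1$-constraint attains it. In particular, a bounded loss permits a gain of order at most $\sqrt{\log d}$. This consequence holds for any dispersion, and also for compact non-convex constraints. James-Stein shrinkage, in contrast, combines a bounded loss with a gain of order $d$.

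KEY WORDS: optimal investment, estimation effects, portfolio constraints, lasso, shrinkage, Gaussian width

## 1 Introduction

We study a log-utility investor in the market of Merton (1971) who has to estimate the drifts of $d$ stocks. Gandy and Veraart (2013) showed that plugging the estimates into the optimal strategy can drive the expected utility to $-\infty$ as $d\to\infty$. They also showed that a bound on the $L_1$-norm of the weights prevents this, as does a restriction to finitely many stocks, whereas a bound on the $L_2$-norm need not. The protection has a price: the $L_1$-constrained strategy makes little use of additional stocks.

Is there a better constraint, one that protects equally well and profits more from a large market? We show that, asymptotically and in the setting described below, there is none.

Our contribution has three parts. First, we find the worst-case loss of the $L_1$-constrained strategy, with its exact asymptotic constant and without any bound on the drifts. Second, we prove that every convex constraint which gains as much in the constant-correlation market of Gandy and Veraart must lose as much in some other market. For losses of order $\log d$ or more this requires a weak-signal condition. Third, under the same condition, we determine how much is won by letting the constraint depend on the covariance matrix, and we compare the result with shrinkage.

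Constraints as a remedy for estimation error were analysed by Jagannathan and Ma (2003), Brodie et al. (2009), DeMiguel et al. (2009) and Fan et al. (2012). The last of these papers shows that errors do not accumulate under an $L_1$-constraint. These works study particular constraints and do not optimise over all of them.

The constrained plug-in strategy is a constrained least squares fit. For $L_1$-balls, worst-case rates for such problems are known up to constant factors (Tsybakov, 2003; Raskutti et al., 2011). Chatterjee (2014) describes the error for an arbitrary convex set, but for a fixed design. We need to relate one design to the worst design, uniformly over all convex sets and with the sharp constant. It is not enough to find a bad subset of the constraint, because tightening a constraint can increase the error (Al-Ghattas, 2026). We are not aware of an earlier result of this type.

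The bad markets that we construct have random factor loadings. This idea comes from Milman's (1971) proof of Dvoretzky's theorem and its sharp form in Gordon (1985, 1988). Gaussian loadings lose a constant factor when the loss is of order $\log d$, so there we prove a version of Gordon's argument for loadings in the unit ball. The matching bound for the $L_1$-constraint rests on a rate-distortion inequality for Lipschitz images of a Gaussian vector. We prove it by the Föllmer drift method (Lehec, 2013; Eldan and Mikulincer, 2020).

Section 2 defines loss and gain. Section 3 treats the $L_1$-constraint, and Section 4 contains the main result on arbitrary constraints. Section 5 considers covariance-dependent constraints and shrinkage. We discuss the scope of the results in Section 6 and conclude in Section 7. The appendices contain the proofs.

## 2 Model Definition

### 2.1 The Market and Constrained Plug-in Strategies

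There is a bond with interest rate $r$, and there are $d\ge3$ stocks following geometric Brownian motions with drift vector $\mu$ and covariance matrix $\Sigma$. We fix $\eta>0$ and call $(\mu,\Sigma)$ *admissible* if $\Sigma$ is positive definite and $\Sigma_{ii}\le\eta^2$ for all $i$.

The investor knows $\Sigma$ and has an estimator $\hat\mu\sim N(\mu,\Sigma/t_{est})$ from a past period of length $t_{est}$. A strategy is a square-integrable function $\hat\pi$ of $\hat\mu$, giving the proportions of wealth held in the stocks throughout $[0,T]$. Its expected log-utility is $\log X_0+rT+(T/t_{est})\,U$, where
$$U(\hat\pi\mid\mu,\Sigma)=t_{est}\,\mathbb E\Big[\hat\pi^\top(\mu-r1)-\tfrac12\hat\pi^\top\Sigma\hat\pi\Big].$$
Thus $U$ is the utility in excess of the bond, in units of $T/t_{est}$.

A *constraint* is a non-empty set $K\subset\mathbb R^d$ that is either closed and convex, or compact. Its plug-in strategy is the almost surely unique maximiser
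$$\hat\pi^K=\arg\max_{\pi\in K}\Big\{\pi^\top(\hat\mu-r1)-\tfrac12\pi^\top\Sigma\pi\Big\}.$$
The set $K$ may depend on $d$ and on all the fixed parameters of the model. Until Section 5 it is the same in all admissible markets, as is the case for leverage, position, sector and short-selling limits.

### 2.2 Worst-case Loss and Gain in a Large Market

The *loss* of a constraint is
$$\mathcal L(K)=\sup\{-U(\hat\pi^K\mid\mu,\Sigma):(\mu,\Sigma)\text{ admissible}\}.$$
For example, $\mathcal L(\mathbb R^d)=d/2$. A sequence of constraints rules out degeneration to $-\infty$ in all admissible markets precisely when its losses are bounded.

We measure gains in the *reference market* used by Gandy and Veraart (2013). There $\Sigma=\eta^2[(1-\rho)I+\rho11^\top]$ with $0<\rho<1$, and $\mu_1,\dots,\mu_d$ are i.i.d. normal with positive variance. These parameters do not depend on $d$. The *gain* of a strategy is $\mathcal G(\hat\pi)=\mathbb E\,U(\hat\pi\mid\mu,\Sigma)$, and we write $\mathcal G(K)=\mathcal G(\hat\pi^K)$. Let
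$$\nu=\frac{t_{est}\mathbb Var(\mu_1)}{\eta^2},\qquad b=\frac{\nu}{\sqrt{\nu+1-\rho}}.$$
Some results need the weak-signal condition
$$b\le1-\rho.\tag{2.1}$$

**Example 2.1.** Put $\alpha=\nu/(1-\rho)$. Gandy and Veraart (2013, Example 3.2) regard $\alpha<1$ as the realistic case. Condition (2.1) reads $\alpha^2/(1+\alpha)\le1-\rho$, so it holds throughout this case if $\rho\le1/2$.

The trade-off between loss and gain will be described by
$$F_d(L)=2\sqrt{\frac{L\log d}{1-d^{-1/L}}}=\frac{2L}{\gamma((\log d)/L)},\qquad \gamma(x)=\sqrt{\frac{1-e^{-x}}{x}}.$$
The function $\gamma$ decreases from $1$ to $0$. Hence $F_d(L)/L$ is decreasing in $L$, while $F_d(L)$ is increasing. Moreover,
$$F_d(L)\ge\max\{2\sqrt{L\log d},\,2L\}.$$
The first term gives the asymptotic value of $F_d(L)$ if $L=o(\log d)$, and the second if $L/\log d\to\infty$. All asymptotic statements refer to $d\to\infty$.

## 3 $L_1$-restricted Strategies

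Let $B(c)=\{\pi:\eta\sqrt{t_{est}}\,\|\pi\|_1\le c\}$ and, for $c<d$, let $\tau=\sqrt{2\log(d/c)}$.

### 3.1 Worst-case Loss

The lower bound on the utility in Gandy and Veraart (2013, Section 5) involves $\max_i|\mu_i-r|$ and is quadratic in $c$. The following bounds are uniform in $\mu$, and Corollary 4.3 will show that together they are asymptotically exact.

**Theorem 3.1.** *For every $c>0$ we have $\mathcal L(B(c))\le\lambda$, where $\lambda>0$ is the unique solution of*
$$c^2=\frac{2\lambda}{1-(2d)^{-1/\lambda}}.\tag{3.1}$$
*If $c\le d/2$, then also*
$$\mathcal L(B(c))\le\frac c2\big(1+\sqrt{1+\tau}\big)^2.\tag{3.2}$$

### 3.2 Expected Utility as $d\to\infty$

**Theorem 3.2.** *If $c=c_d$ is bounded away from zero and $c=o(d)$, then $\mathcal G(B(c))\sim b\,c\,\tau$.*

Choosing the radius to exhaust a given tolerance for losses gives the following.

**Corollary 3.3.** *If $L=L_d$ is bounded away from zero and $L=o(d)$, then there are radii $c=c_d$ such that $\mathcal L(B(c))\le L$ for large $d$ and $\mathcal G(B(c))\sim bF_d(L)$.*

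These three results are proved in Appendix B.

## 4 Arbitrary Constraints

### 4.1 A Large Gain Forces a Large Loss

In the next theorem we only require protection in markets where no stock has a risk premium. The conclusion covers every way of choosing a portfolio from $K$, including the Bayes strategy of an investor who knows the distribution of the drifts.

**Theorem 4.1.** *Let $L=L_d$ be bounded away from zero, and let $K=K_d$ be constraints such that*
$$U(\hat\pi^K\mid r1,\Sigma)\ge-L\quad\text{for all admissible }\Sigma.\tag{4.1}$$
*Suppose that either*

*(a) $K$ is convex and (2.1) holds, or*

*(b) $L=o(\log d)$.*

*Then all strategies $\hat\pi$ with values in $K$ satisfy*
$$\mathcal G(\hat\pi)\le(1+o(1))\,bF_d(L).$$
*For convex $K$ without either condition, the bound holds after multiplication by $1+b^2/(2(1-\rho)^2)$.*

The proof is given in Appendices C and D. A set that allows a large gain must have a large Gaussian width. In a market driven by slightly more than $2L$ factors with random loadings, such a set contains portfolios that reproduce essentially all of the estimation error of the factors. The plug-in strategy mistakes this error for a risk premium and loses about $1/2$ per factor. This is the argument for large $L$. For small $L$ we use more factors and fit only part of the error.

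### 4.2 The Optimal Constraint

Combining Corollary 3.3 with Theorem 4.1 gives our main result.

**Theorem 4.2.** *Let $L=L_d$ be bounded away from zero with $L=o(d)$, and assume (2.1). Then*
$$\sup\{\mathcal G(K):K\text{ closed and convex},\ \mathcal L(K)\le L\}\ \sim\ 2b\sqrt{\frac{L\log d}{1-d^{-1/L}}},$$
*and $L_1$-balls attain the supremum asymptotically. If $L=o(\log d)$, then (2.1) is not needed, and the supremum may also include all compact sets.*

In particular, take any sequence of constraints that rules out degeneration in all admissible markets. Its gain is $O(\sqrt{\log d})$. This includes combinations of an $L_1$-bound with cardinality constraints, minimum position sizes or round lots. Conversely, a convex constraint whose gain is of order $d$ has a loss of order at least $d$, which is the order of the loss without any constraint.

We also obtain the exact worst case for the lasso. The proof is in Appendix E.

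**Corollary 4.3.** *If $c=c_d$ is bounded away from zero and $c=o(d)$, then $F_d(\mathcal L(B(c)))\sim c\sqrt{2\log(d/c)}$.*

**Remark 4.4.** Some restriction on the signal is necessary in Theorem 4.2 when $L/\log d\to\infty$. Let $K$ allow arbitrary positions in a fixed set of $n=2L$ stocks. Then $\mathcal L(K)=L$ and $\mathcal G(K)=L(\alpha-1)+O(1)$, with $\alpha$ as in Example 2.1. For large $\alpha$ this exceeds $bF_d(L)\sim2bL$, because $b$ grows like $\sqrt\alpha$.

## 5 Covariance-dependent Constraints and Shrinkage

Since $\Sigma$ is known, one could use a different constraint $K(\Sigma)$ in each market. Loss and gain are then defined as before. This improves the rate, and a bound on the volatility of the portfolio is the best choice.

**Theorem 5.1.** *Let $L=L_d$ be bounded away from zero with $L=o(d)$, and assume (2.1). The supremum of the gain over all families $K(\Sigma)$ with loss at most $L$ is asymptotic to $b\sqrt{2Ld/(1-\rho)}$. It is attained asymptotically by $K(\Sigma)=\{\pi:t_{est}\,\pi^\top\Sigma\pi\le2L\}$.*

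For comparison, consider the James-Stein strategy of Gandy and Veraart (2013, Section 4), with target $0$ and shrinkage constant $(d-2)/t_{est}$. The classical risk formula shows that its loss is at most $1$ and that its gain is asymptotic to $b^2d/(2(1-\rho))$, the best possible for any strategy. We recall the calculation in Appendix E, after the proof of Theorem 5.1.

Under (2.1), a worst-case loss of $T/t_{est}$ in utility therefore buys the following gains.

| Method | Largest gain, asymptotically | Attained by |
|---|---|---|
| Fixed constraint | $2b\sqrt{\log d}$ | $L_1$-bound |
| Constraint depending on $\Sigma$ | $b\sqrt{2d/(1-\rho)}$ | volatility bound |
| Any strategy | $b^2d/(2(1-\rho))$ | James-Stein |

## 6 Discussion

Constraints are often interpreted as a form of shrinkage, following Jagannathan and Ma (2003), who considered estimation of the covariance matrix. For estimation of the drifts, the table shows that the two are far from equivalent. The James-Stein strategy takes large positions only when the estimated premia exceed what noise would produce. A constraint that leaves room for these positions also leaves room for fitting noise.

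The markets in our lower bound have many factors and very little idiosyncratic risk. If the admissible class is reduced, for instance by a lower bound on the eigenvalues of $\Sigma$, the frontier may change. We have also kept $\Sigma$ known and the strategies constant in time, and we have considered constraints rather than penalties.

Two questions within the present model remain open. One is the frontier for strong signals when $L$ is at least of order $\log d$; Theorem 4.1 determines it only up to a constant factor. The other is whether non-convex constraints can do better in that range of $L$.

## 7 Conclusions

Among fixed constraints that protect the plug-in investor from degeneration in all markets with bounded volatilities, the $L_1$-constraint is asymptotically optimal, including the constant. Its gain grows only like $\sqrt{\log d}$, and no other such constraint avoids this. For weak signals, the $L_1$-constraint remains optimal among convex constraints for every tolerated loss that is bounded away from zero and is $o(d)$. To obtain linear growth together with a bounded loss, the investor has to do more than constrain the plug-in strategy.

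## A Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\Pi_D$ for the nearest point map of $D$, and $h_D(u)=\sup_{x\in D}\langle u,x\rangle$. The letters $g$ and $Z$ denote standard normal vectors, and $\phi$ is the standard normal density.

**Standard inequalities.** We use Gaussian concentration and the Poincaré, Efron-Stein, symmetrisation and contraction inequalities (Ledoux and Talagrand, 1991; Boucheron et al., 2013). We also need the following.

1. If $H$ is Lipschitz, then $\mathbb E|H(g)-\mathbb EH(g)|^4\le3(\pi/2)^4\,\mathbb E|\nabla H(g)|^4$ (Pisier, 1986).
2. If $G$ is a $k\times d$ standard Gaussian matrix, then $\mathbb E\sup_{x\in D}|Gx|\le\mathbb Eh_D(g)+\sqrt k\sup_{x\in D}|x|$ (Gordon, 1985).
3. For any vectors $A_i$, we have $\mathbb P(|\langle A_i,Z\rangle|\le\tau\ \forall i)\ge\prod_i\mathbb P(|\langle A_i,Z\rangle|\le\tau)$ (Šidák, 1967).
4. For closed $S$, we have $\mathbb E\operatorname{dist}(Z,S)^2\le-2\log\mathbb P(Z\in S)$. This is the transport inequality of Talagrand (1996), applied to the law of $Z$ given $Z\in S$.

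If $D$ is closed and convex, then $|\Pi_Dx-\Pi_Dy|^2\le\langle x-y,\Pi_Dx-\Pi_Dy\rangle$. The Jacobian $J$ of $\Pi_D$ is almost everywhere symmetric with $0\le J\le I$. For $f=\Pi_D(\vartheta+Z)$, the Poincaré inequality and integration by parts therefore give
$$\mathbb E|f-\mathbb Ef|^2\le\mathbb E\|J\|_{HS}^2\le\mathbb E\operatorname{tr}J=\mathbb E\langle Z,f\rangle.\tag{A.1}$$

**Normalisation.** Put
$$p=\eta\sqrt{t_{est}}\,\pi,\qquad\theta=\sqrt{t_{est}}\,(\mu-r1)/\eta,\qquad C=\Sigma/\eta^2,\qquad X=\sqrt{t_{est}}\,(\hat\mu-r1)/\eta.$$
Then $X\sim N(\theta,C)$, $C_{ii}\le1$ and $U=\mathbb E[p^\top\theta-\frac12p^\top Cp]$. We keep the letter $K$ for the rescaled constraint and write $\hat p$ for its plug-in strategy.

If $C=A^\top A$ and $\theta=A^\top\vartheta$, we may take $X=A^\top(\vartheta+Z)$. Completing the square shows that
$$f:=A\hat p=\Pi_{AK}(\vartheta+Z),\qquad U=\langle\vartheta,\mathbb Ef\rangle-\tfrac12\mathbb E|f|^2.\tag{A.2}$$

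**The reference market.** Let $\theta_0=\mathbb E\theta_1$ and $\omega=\sqrt{\nu+1-\rho}$. Separating the common noise from the rest, we can write $X=\omega g+\zeta1$, where $\zeta\sim N(\theta_0,\rho)$ is independent of $g$ and $\mathbb E[\theta\mid g,\zeta]=\theta_01+bg$. Hence any strategy $p$ has gain
$$\mathcal G=\mathbb E\Big[b\langle g,p\rangle+\theta_01^\top p-\tfrac12p^\top Cp\Big],\qquad p^\top Cp=(1-\rho)|p|^2+\rho(1^\top p)^2.\tag{A.3}$$
Define
$$\Psi_a(K)=\mathbb E\max_{p\in K}\Big\{\langle g,p\rangle-\frac{|p|^2}{2a}\Big\}.$$
If the strategy takes values in $K$, then (A.3) gives
$$\mathcal G\le b\,\Psi_a(K)+\frac{\theta_0^2}{2\rho}\qquad\text{with }a=\frac b{1-\rho}.\tag{A.4}$$

**Lemma A.1.** *If $K$ is closed and convex with $K=-K$, then $U\ge-\frac12\mathbb E|f-\mathbb Ef|^2$ in (A.2).*

*Proof.* Let $f_0=\Pi_{AK}(Z)$. Then $\mathbb Ef_0=0$ by symmetry, and $|f-f_0|^2\le\langle\vartheta,f-f_0\rangle$. Jensen's inequality gives $|\mathbb Ef|^2\le\langle\vartheta,\mathbb Ef\rangle$. Insert this into (A.2). $\square$

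## B Proofs for the $L_1$-constraint

For $f(Z)=Z$, the next lemma is Shannon's (1959) rate-distortion bound. In general, the variance of $f$ takes the place of the dimension.

**Lemma B.1.** *Let $f=f(Z)$ be a 1-Lipschitz vector-valued function of $Z$ with $v=\mathbb E|f-\mathbb Ef|^2>0$. If the random variable $\iota$ takes at most $N$ values, then*
$$\mathbb E\big|\mathbb E[f\mid\iota]-\mathbb Ef\big|^2\le v\,(1-N^{-2/v}).$$

*Proof.* Assume $\mathbb Ef=0$ and put $\Delta=\mathbb E|f-\mathbb E[f\mid\iota]|^2$. Let $B$ be a Brownian motion with $B_1=Z$, conditionally independent of $\iota$ given $Z$, and let $(\mathcal F_t)$ be its filtration. We have
$$M_t:=\mathbb E[f\mid\mathcal F_t]=\int_0^t\Gamma_s\,dB_s,\qquad\Gamma_t=\mathbb E[\nabla f(Z)\mid\mathcal F_t].$$
Here $\|\Gamma_t\|_{op}\le1$. Since $\Gamma$ is a martingale, $e(t)=\mathbb E\|\Gamma_t\|_{HS}^2$ is non-decreasing, and $\int_0^1e(t)\,dt=v$.

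Conditionally on $\iota$, the process $B$ is the Föllmer process of the conditional law of $Z$ (Lehec, 2013). That is, $dB_t=dW_t+u_t\,dt$, where $W$ is a Brownian motion in the filtration enlarged by $\iota$, and $\frac12\mathbb E\int_0^1|u_t|^2dt$ equals the mutual information of $Z$ and $\iota$. The latter is at most $\log N$.

Fix $s>0$, and put $x=(1+1/s)\,\mathbb E[f\mid\iota]$ and $\ell(t)=s/(1+s(1-t))$. Then $\ell'=\ell^2$. By Itô's formula, the drift of $\ell(t)|M_t-x|^2$ is
$$\ell^2|M-x|^2+2\ell\langle M-x,\Gamma u\rangle+\ell\|\Gamma\|_{HS}^2\ \ge\ -|u|^2+\ell\|\Gamma\|_{HS}^2.$$
The local martingale part is square integrable. Both $\ell$ and $e$ are non-decreasing, so $\int_0^1\ell e\ge v\int_0^1\ell=v\log(1+s)$. Thus
$$s\,\mathbb E|f-x|^2-\frac s{1+s}\mathbb E|x|^2\ \ge\ v\log(1+s)-2\log N.$$
Since $\mathbb E|\mathbb E[f\mid\iota]|^2=v-\Delta$, the left-hand side equals $(1+s)\Delta-v$. Letting $s\to\infty$ shows that $\Delta>0$. If $\Delta=v$ there is nothing to prove. Otherwise take $1+s=v/\Delta$, which gives $\Delta\ge vN^{-2/v}$. $\square$

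*Proof of Theorem 3.1.* Use (A.2), and note that the columns of $A$ satisfy $|A_i|\le1$. Let $v=\mathbb E|f-\mathbb Ef|^2$, which we may assume to be positive. By Lemma A.1, the loss in this market is at most $v/2$.

The point $f$ is a convex combination of the $2d$ points $\pm cA_i$. Sampling one of them according to these weights gives a random vector $V$ with at most $2d$ values, $|V|\le c$ and $\mathbb E[V\mid Z]=f$. By the Cauchy-Schwarz inequality and Lemma B.1,
$$v=\mathbb E\langle f-\mathbb Ef,V\rangle=\mathbb E\big\langle\mathbb E[f\mid V]-\mathbb Ef,V\big\rangle\le c\sqrt{v\,(1-(2d)^{-2/v})}.$$
The right-hand side of (3.1) increases from $0$ to $\infty$ with $\lambda$. Hence $v/2\le\lambda$.

For (3.2), let $S=\{y:|\langle A_i,y\rangle|\le\tau\ \forall i\}$ and $Y=\Pi_S(Z)$. Then $\mathbb EY=0$ and $\langle Y,f\rangle\le c\tau$. By Šidák's inequality,
$$\mathbb P(Z\in S)\ge(1-e^{-\tau^2/2})^d=(1-c/d)^d\ge e^{-2c},$$
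so $\mathbb E|Z-Y|^2\le4c$. Now (A.1) yields
$$v\le\mathbb E\langle Y,f\rangle+\mathbb E\langle Z-Y,f-\mathbb Ef\rangle\le c\tau+2\sqrt{cv}.$$
Solving for $v$ gives (3.2). $\square$

*Proof of Theorem 3.2.* For $\kappa\in\{\frac12,1\}$, let $M_\kappa=\max_{\|p\|_1\le c}\{p^\top X-\frac\kappa2p^\top Cp\}$. Using $|g_i|\le\tau+(|g_i|-\tau)_+$, we get
$$M_\kappa\le\omega c\tau+\frac{\omega^2}{2\kappa(1-\rho)}\sum_i(|g_i|-\tau)_+^2+\frac{\zeta^2}{2\kappa\rho}.$$
Since $\mathbb E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}=c/d$, it follows that $\mathbb EM_\kappa\le\omega c\tau+O(c)$.

For a lower bound, let $n=\lceil c\rceil$ and form $2n$ disjoint groups of $\lfloor d/(2n)\rfloor$ stocks. In each of the first $n$ groups, put weight $c/(2n)$ on the stock with the largest $g_i$. In each remaining group, put weight $-c/(2n)$ on the stock with the smallest $g_i$. This portfolio has $1^\top p=0$, $|p|^2\le c/2$ and $\mathbb E\langle g,p\rangle\sim c\tau$. As $\tau\to\infty$, we conclude that $\mathbb EM_\kappa\sim\omega c\tau$ for both values of $\kappa$.

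We have $\hat p^\top C\hat p\le4(M_{1/2}-M_1)$, so $\mathbb E\,\hat p^\top C\hat p=o(c\tau)$. In particular $\mathbb E(1^\top\hat p)^2=o(c\tau)$. Therefore $\omega\,\mathbb E\langle g,\hat p\rangle=\mathbb EM_1+o(c\tau)$, and (A.3) gives the result. $\square$

*Proof of Corollary 3.3.* By concavity of $1-e^{-x}$,
$$1\le\frac{1-(2d)^{-1/L}}{1-d^{-1/L}}\le\frac{\log2d}{\log d}.\tag{B.1}$$
If $L\le(\log d)^2$, define $c$ by (3.1) with $\lambda=L$. Then $c\ge\sqrt{2L}$ and $c^2=O((\log d)^3)$. Hence $\tau\sim\sqrt{2\log d}$, and $c\tau\sim F_d(L)$ by (B.1).

If $L>(\log d)^2$, choose $c\le d/2$ so that the right-hand side of (3.2) equals $L$. This is possible for large $d$ by continuity. Then $c\to\infty$ and $c\le L/2=o(d)$, so $\tau\to\infty$ and $c\tau\sim2L\sim F_d(L)$.

In both cases, apply Theorems 3.1 and 3.2. $\square$

## C Proof of the Lower Bound: Reduction and Small Losses

Theorem 4.1 follows from a statement that does not involve the reference market.

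**Proposition C.1.** *Let $L$ be bounded away from zero and let $K$ satisfy (4.1). If $K$ is convex, or if $L=o(\log d)$, then $\Psi_1(K)\le(1+o(1))F_d(L)$.*

*Proof of Theorem 4.1.* Let $a=b/(1-\rho)$. If $a\le1$, then $\Psi_a\le\Psi_1$.

If $a>1$, consider the market $\theta=0$, $C=a^{-2}I$, $X=g/a$. Its plug-in strategy is the maximiser $p_a$ in the definition of $\Psi_a$, so (4.1) gives $\mathbb E|p_a|^2\le2a^2L$. Hence
$$\Psi_a\le\Psi_1+\tfrac12\mathbb E|p_a|^2\le\Psi_1+a^2L.$$
We always have $L\le F_d(L)/2$, and $L=o(F_d(L))$ in case (b). Since $F_d(L)\to\infty$, all claims follow from (A.4) and Proposition C.1. $\square$

The next lemma lets us use singular covariance matrices.

**Lemma C.2.** *Suppose that $K$ satisfies (4.1). If $A$ is an $n\times d$ matrix whose columns have norm at most $1$, and $Z\sim N(0,I_n)$, then*
$$\mathbb E\big(|Z|-\operatorname{dist}(Z,AK)\big)_+^2\le2L.$$

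*Proof.* For $\delta\in(0,1)$, let $A_\delta p=(\sqrt{1-\delta^2}\,Ap,\ \delta p)\in\mathbb R^n\times\mathbb R^d$. The matrix $A_\delta^\top A_\delta$ is positive definite, with diagonal entries at most $1$. Let $Z'\sim N(0,I_d)$ be independent of $Z$, and let $f_\delta=A_\delta p_\delta$ be the nearest point of $A_\delta K$ to $(Z,Z')$. By (A.2) and (4.1), $\mathbb E|f_\delta|^2\le2L$.

Fix $(Z,Z')$ and let $\delta\to0$ along a sequence. The points $f_\delta$ are bounded. Let $(f,f')$ be a limit point. If $K$ is compact, then $f'=0$. If $K$ is closed and convex, then $\delta p_\delta\to f'$ along a subsequence while $Ap_\delta$ stays bounded. So $f'$ is a recession direction of $K$, and $Af'=0$.

In both cases, for every $p\in K$ we have $p+f'/\delta\in K$ and $A_\delta(p+f'/\delta)\to(Ap,f')$. Optimality of $f_\delta$ then gives $|Z-f|\le|Z-Ap|$. Thus $\liminf|f_\delta|\ge|Z|-\operatorname{dist}(Z,AK)$, and Fatou's lemma finishes the proof. $\square$

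For the proof of Proposition C.1, write
$$\psi(g)=\max_{p\in K}\{\langle g,p\rangle-\tfrac12|p|^2\},\qquad p^*=\Pi_K(g),\qquad\Psi=\Psi_1(K)=\mathbb E\psi(g).$$
Applying (4.1) with $C=I$ gives
$$\mathbb E|p^*|^2\le2L.\tag{C.1}$$
Suppose that the proposition fails. Then along a subsequence, for some $\varepsilon>0$,
$$\Psi\ge(1+\varepsilon)^2F_d(L).\tag{C.2}$$
Passing to a further subsequence, either $L=o(\log d)$, or $K$ is convex and $L/\log d$ is bounded away from zero. We exclude the first case now and the second in Appendix D.

*The case $L=o(\log d)$.* The function $\psi$ is convex, with gradient $p^*$ almost everywhere. By (C.1) and the Poincaré inequality, $\mathbb Var\,\psi(g)\le2L$. By (C.2), $L=o(\Psi)$. Therefore
$$\langle g,p^*\rangle=\psi(g)+\tfrac12|p^*|^2=\Psi\,(1+o_{\mathbb P}(1)).$$

Let $k=\lceil\sqrt{L\log d}\rceil$, so that $L=o(k)$ and $k=o(\log d)$. Put
$$\Lambda=\frac{\Psi}{(1+\varepsilon)\sqrt{2L}}\ge(1+\varepsilon)\sqrt{2\log d}.$$
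Let $G$ be a $k\times d$ standard Gaussian matrix and $A=G/\Lambda$. The largest column norm of $G$ is at most $\sqrt k+\sqrt{2\log d}+O_{\mathbb P}(1)$. So with probability tending to one, all columns of $A$ have norm at most $1$.

Let $Z\sim N(0,I_k)$ be independent of $G$, and put $y=Z/|Z|$ and $g=G^\top y$. Given $Z$, the vector $g$ is standard normal and independent of $(I-yy^\top)G$. Hence $Ap^*(g)=\beta y+e$, where
$$\beta=(1+\varepsilon)\sqrt{2L}\,(1+o_{\mathbb P}(1)),\qquad\mathbb E|e|^2=\frac{(k-1)\,\mathbb E|p^*|^2}{\Lambda^2}\le\frac{kL}{\log d}=o(L).$$
With probability tending to one, $\beta<|Z|$, and then
$$|Z|-\operatorname{dist}(Z,AK)\ge\beta-|e|=(1+\varepsilon)\sqrt{2L}\,(1+o_{\mathbb P}(1)).$$
Lemma C.2, applied conditionally on $G$, gives $2L\ge(1+\varepsilon)^2\,2L\,(1-o(1))$. This is a contradiction. $\square$

## D Proof of the Lower Bound: Large Losses

### D.1 Random Loadings in the Unit Ball

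Let $G$ be a $k\times d$ standard Gaussian matrix with columns $G_i$, and let $A$ have the columns
$$A_i=\frac{G_i}{\max(|G_i|,\sqrt k)}.$$
For a unit vector $y\in\mathbb R^k$, put $\xi(y)=\sqrt k\,A^\top y$. The coordinates of $\xi(y)$ are i.i.d. and symmetric, and their law does not depend on $y$. We write $\xi$ for a vector with this law. Each $\xi_i(y)$ is a 1-Lipschitz function of $G_i$, since $\sqrt kA_i$ is the projection of $G_i$ onto a ball.

The following is a form of Gordon's (1985) comparison inequality. We include the short proof.

**Lemma D.1.** *Let $Y$ be a finite set of unit vectors in $\mathbb R^k$, let $a_y$ be constants, and let $H:\mathbb R^d\to\mathbb R$ be $R$-Lipschitz. If $g'\sim N(0,I_k)$, then*
$$\mathbb E\min_{y\in Y}\{H(G^\top y)+a_y\}\ge\mathbb EH(g)+\mathbb E\min_{y\in Y}\{R\langle g',y\rangle+a_y\}.$$

*Proof.* By mollification, we may assume that $H$ has bounded derivatives of all positive orders. Take $G,g,g'$ and a standard normal variable $g_0$ to be independent. For $t\in[0,1]$, put
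$$u_y=\sqrt t\,G^\top y+\sqrt{1-t}\,g,\qquad z_y=H(u_y)+R\big(\sqrt{1-t}\,\langle g',y\rangle+\sqrt t\,g_0\big)+a_y.$$
For $\beta>0$, let $w_y=e^{-\beta z_y}/\sum_{y'}e^{-\beta z_{y'}}$. Gaussian integration by parts shows that the derivative in $t$ of $\mathbb E[-\beta^{-1}\log\sum_ye^{-\beta z_y}]$ is
$$\frac\beta2\sum_{y\ne y'}(1-\langle y,y'\rangle)\,\mathbb E\Big[w_yw_{y'}\big(R^2-\langle\nabla H(u_y),\nabla H(u_{y'})\rangle\big)\Big]\ge0.$$
Compare $t=0$ with $t=1$, and let $\beta\to\infty$. $\square$

**Lemma D.2.** *Let $k\to\infty$ and fix $\varepsilon>0$. Let $D\subset\mathbb R^d$ be compact and convex, with $|x|\le R=O(\sqrt k)$ and $\|x\|_\infty\le k^{1/3}$ for all $x\in D$. Suppose that*
$$\mathbb Eh_D(g)=O(k),\qquad\mathbb Eh_D(\xi)\ge k+\tfrac12R^2+\varepsilon k.$$
*If $Z\sim N(0,I_k)$ is independent of $G$, then $\mathbb P(Z\in AD)\to1$.*

*Proof.* For a unit vector $y$, let $u=G^\top y$ and $s_i=|G_i-u_iy|$. The $s_i$ are independent $\chi_{k-1}$ variables, independent of $u$, and
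$$\xi_i(y)=\kappa(u_i,s_i),\qquad\kappa(u,s)=\frac{\sqrt k\,u}{\max(\sqrt{u^2+s^2},\sqrt k)}.$$
We have $|\partial_u\kappa|\le1$ and $|\partial_s\kappa|\le\min(|u|/\sqrt k,1)$. Thus $H(u)=\mathbb E[h_D(\xi(y))\mid G^\top y=u]$ is $R$-Lipschitz and does not depend on $y$. Also $\mathbb EH(g)=\mathbb Eh_D(\xi)$.

*Step 1: replacing $h_D(\xi(y))$ by $H(G^\top y)$.* Given $u$, the variable $h_D(\xi(y))$ is a Lipschitz function of the Gaussian vectors $G_i-u_iy$. Its squared Lipschitz constant is at most
$$S(u)=\max_{x\in D}\sum_ix_i^2\min(u_i^2/k,1).$$
Each summand is at most $\min(x_i^2u_i^2/k,\ k^{2/3})$, and $z\mapsto\min(z^2,k^{2/3})$ is $2k^{1/3}$-Lipschitz. Symmetrisation, contraction and inequality 2 of Appendix A give
$$\mathbb E\sup_{|y|=1}S(G^\top y)\le\frac{R^2}k+\frac{4k^{1/3}}{\sqrt k}\,\mathbb E\max_{x\in D}|Gx|=O(k^{5/6}).$$
So the supremum is at most $k^{7/8}$ with probability tending to one.

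Let $Y$ be a $1/k$-net of the unit sphere with at most $(3k)^k$ points. For each $y\in Y$, concentration conditionally on $G^\top y$ gives
$$\mathbb P\Big(h_D(\xi(y))<H(G^\top y)-\tfrac{\varepsilon k}4,\ S(G^\top y)\le k^{7/8}\Big)\le\exp(-\varepsilon^2k^{9/8}/32).$$
By a union bound, with probability tending to one, $h_D(\xi(y))\ge H(G^\top y)-\varepsilon k/4$ for all $y\in Y$.

*Step 2: comparison.* Let $m_Y=\min_{y\in Y}\{H(G^\top y)-\sqrt k\langle Z,y\rangle\}$. Lemma D.1, applied conditionally on $Z$, gives
$$\mathbb Em_Y\ge\mathbb Eh_D(\xi)-\mathbb E|Rg'-\sqrt kZ|\ge\mathbb Eh_D(\xi)-\sqrt{k(R^2+k)}\ge\varepsilon k.$$
As a function of $(G,Z)$, $m_Y$ is $O(\sqrt k)$-Lipschitz. So $m_Y\ge3\varepsilon k/4$ with probability tending to one. Since $h_D(\xi(y))=\sqrt k\,h_{AD}(y)$, Step 1 now gives, with probability tending to one,
$$h_{AD}(y)-\langle Z,y\rangle\ge\tfrac12\varepsilon\sqrt k\qquad\text{for all }y\in Y.$$

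*Step 3: all directions.* The left-hand side is Lipschitz in $y$ with constant $\max_{x\in D}|Ax|+|Z|$. By the contraction principle,
$$\mathbb E\max_{x\in D}|Ax|\le k^{-1/2}\,\mathbb E\max_{x\in D}|Gx|=O(\sqrt k).$$
Hence, with probability tending to one, $h_{AD}(y)\ge\langle Z,y\rangle$ for all unit vectors $y$. As $AD$ is compact and convex, this means that $Z\in AD$. $\square$

### D.2 Comparing the Loadings with Gaussian Ones

Let $Q$ be the odd increasing function for which $Q(g_1)$ has the law of $\xi_1$. Since $|\xi_1(y)|\le|\langle G_1,y\rangle|$, we have $|Q(s)|\le|s|$. The function
$$q(s)=\frac1{\phi(s)}\int_s^\infty Q(z)\phi(z)\,dz$$
is even and non-negative. For Lipschitz $\chi$, integration by parts gives
$$\mathbb E[Q(g_1)\chi(g_1)]=\mathbb E[q(g_1)\chi'(g_1)].\tag{D.1}$$

**Lemma D.3.** *Suppose that $k/\log d$ is bounded away from zero, and write $\gamma=\gamma(2\log d/k)$. Fix $\delta\in(0,1/2)$ and a constant $s_0$ such that $s_0^2\ge3/(\delta\gamma)$ for all $d$. Then, for large $d$,*
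$$q(s)\ge1-\delta\ \text{ if }|s|\le s_0,\qquad q(s)\ge(1-\delta)^3\gamma\ \text{ if }s_0\le|s|\le\sqrt{2\log d}.$$

*Proof.* As $k\to\infty$, $\xi_1$ converges in law to a standard normal variable. So $Q(s)\to s$, and dominated convergence gives $q\to1$ uniformly on $[-s_0,s_0]$.

Now let $s_0\le s\le\sqrt{2\log d}$, and put $z=\sqrt{1-e^{-s^2/k}}$. Then $\sqrt k\,z=s\,\gamma(s^2/k)\ge\gamma s$. We can write $\xi_1=\min(|G_1|,\sqrt k)\,W$, where $W$ is independent of $|G_1|$ and has density $c_k(1-w^2)^{(k-3)/2}$ on $[-1,1]$. For large $k$ we have $c_k\ge\sqrt k/3$ and $\mathbb P(|G_1|\ge(1-\delta)\sqrt k)\ge1/2$. Integrating the density over $[(1-\delta)z,z]$, we obtain
$$\mathbb P\big(\xi_1>(1-\delta)^2\gamma s\big)\ge\frac{\delta\sqrt k\,z}6(1-z^2)^{k/2}\ge\frac{\delta\gamma s}6e^{-s^2/2}>\frac{\phi(s)}s\ge\mathbb P(g_1>s).$$
Hence $Q(s)\ge(1-\delta)^2\gamma s$. Finally, the lower bound on Mills' ratio gives
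$$q(s)\ge Q(s)\,\frac{\mathbb P(g_1>s)}{\phi(s)}\ge Q(s)\,\frac s{1+s^2}\ge(1-\delta)^3\gamma,$$
because $s^2\ge1/\delta$. $\square$

### D.3 Completion of the Proof of Proposition C.1

Assume (C.2), with $K$ closed and convex and $L/\log d$ bounded away from zero. Let $k$ be the largest integer such that $(1+\varepsilon)F_d(k/2)\le\Psi$. Since $F_d(L)/L$ is decreasing,
$$k\ge\lfloor2(1+\varepsilon)L\rfloor.\tag{D.2}$$
Thus $\gamma=\gamma(2\log d/k)$ is bounded away from zero. Since $F_d(k/2)=k/\gamma$, the choice of $k$ gives
$$\gamma\Psi\ge(1+\varepsilon)k,\qquad\Psi=O(k).$$

Let $J$ be the Jacobian of $p^*=\Pi_K(g)$, and put
$$m=\mathbb Ep^*\in K,\qquad v=\mathbb E|p^*-m|^2,\qquad w=\mathbb E\langle g,p^*\rangle=\mathbb E\operatorname{tr}J.$$
Then $\Psi=w-(v+|m|^2)/2$. By (C.1) and (D.2), $v+|m|^2\le2L\le k$ for large $d$. Therefore $w=O(k)$ and
$$\gamma w-\tfrac12\gamma v\ge(1+\varepsilon)k.\tag{D.3}$$

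We shall construct a subset of $K-m$ to which Lemma D.2 applies. Fix a small $\delta>0$. Then fix $s_0$ as in Lemma D.3, so large that $12w/s_0^2\le\delta^4k$ for all large $d$. The constants in the $O(\cdot)$ terms below do not depend on $\delta$ or $s_0$.

*Step 1: a portfolio that uses only extreme coordinates.* Let $\mathcal E$ be the $\sigma$-field generated by the independent variables $e_i=g_i\mathbb I(|g_i|>s_0)$, and put $x^0=\mathbb E[p^*\mid\mathcal E]-m$. By convexity, $x^0\in K-m$. We claim that
$$\mathbb E|x^0|^2\le12w/s_0^2\le\delta^4k.\tag{D.4}$$

Let $\chi$ be a Lipschitz function of one variable with $\mathbb E\chi(g_1)=0$. Integration by parts gives
$$\mathbb E[g_1^2\chi^2]=\mathbb E\chi^2+2\,\mathbb E[g_1\chi\chi']\le\mathbb E\chi^2+\tfrac12\mathbb E[g_1^2\chi^2]+2\,\mathbb E\chi'^2.$$
By the Poincaré inequality, $\mathbb E[g_1^2\chi^2]\le6\,\mathbb E\chi'^2$. With $p_0=\mathbb P(|g_1|>s_0)\le1/2$, we deduce
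$$\mathbb E\big(\mathbb E[\chi\mid e_1]\big)^2=\mathbb E[\chi^2;|g_1|>s_0]+\frac{\mathbb E[\chi;|g_1|>s_0]^2}{1-p_0}\le2\,\mathbb E[\chi^2;|g_1|>s_0]\le\frac{12}{s_0^2}\,\mathbb E\chi'^2.$$
Apply the Efron-Stein inequality to $x_j^0$ as a function of $e_1,\dots,e_d$. By Jensen's inequality, its $i$th term does not decrease if we condition on $g_l$ instead of $e_l$ for all $l\ne i$. The last display then bounds this term by $12s_0^{-2}\,\mathbb EJ_{ji}^2$. Summing over $i$ and $j$ and using (A.1) proves (D.4).

*Step 2: a mixture.* Put
$$x=\gamma(p^*-m)+(1-\gamma)x^0\in K-m,$$
and realise $\xi$ as $\xi_i=Q(g_i)$. As $Q$ is odd, $\mathbb E[\xi_i\mid\mathcal E]=Q_0(g_i)$, where $Q_0(s)=Q(s)\mathbb I(|s|>s_0)$. Define $q_0$ from $Q_0$ in the same way as $q$ from $Q$. Then $q_0\ge0$, and $q_0(s)=q(s)$ for $|s|\ge s_0$. By (D.1) and its analogue for $Q_0$,
$$\mathbb E\langle\xi,x\rangle=\sum_i\mathbb E\Big[\big(\gamma q(g_i)+(1-\gamma)q_0(g_i)\big)J_{ii}\Big].$$
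By Lemma D.3, the factor multiplying $J_{ii}$ is at least $(1-\delta)^3\gamma$ when $|g_i|\le\sqrt{2\log d}$. Otherwise it is non-negative. Since $0\le J_{ii}\le1$ and $d\,\mathbb P(|g_1|>\sqrt{2\log d})\le1$,
$$\mathbb E\langle\xi,x\rangle\ge(1-\delta)^3\gamma\,(w-1).\tag{D.5}$$

*Step 3: truncation.* Let $R=\gamma\sqrt v+\delta\sqrt k$ and
$$D=\{z\in K-m:\ |z|\le R,\ \|z\|_\infty\le k^{1/3}\}.$$
This set is compact and convex, and it contains $0$. With $N=\max(1,\ |x|/R,\ \|x\|_\infty/k^{1/3})$ we have $x/N\in D$.

The variable $|p^*-m|$ has mean at most $\sqrt v$ and variance at most $1$. Together with (D.4), this gives $\|(|x|-R)_+\|_{L^2}\le1+\delta^2\sqrt k$.

Next, $|\nabla p_i^*|^4\le|\nabla p_i^*|^2\le J_{ii}$. Inequality 1 of Appendix A gives $\mathbb E\|p^*-m\|_4^4=O(k)$, and Jensen's inequality gives the same bound for $x^0$ and $x$. Thus $\|x\|_\infty$ is $O(k^{1/4})$ in $L^2$. Consequently $\|N\|_{L^2}\le1+\delta+o(1)$.

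By the Poincaré inequality in $G$, we have $\mathbb Var\,h_D(\xi)\le R^2$. Since $h_D\ge0$ and $\langle\xi,x\rangle\le Nh_D(\xi)$, it follows that
$$\mathbb E\langle\xi,x\rangle\le(1+\delta+o(1))\big(\mathbb Eh_D(\xi)+R\big).$$
Combine this with (D.5), (D.3) and $R^2\le\gamma v+O(\delta k)$. We obtain
$$\mathbb Eh_D(\xi)\ge\gamma w-O(\delta k)-o(k)\ge(1+\varepsilon)k+\tfrac12R^2-O(\delta k)-o(k).$$
If $\delta$ was chosen small enough, this is at least $k+R^2/2+\varepsilon k/2$ for large $d$.

Finally, for $z\in D$ we have $\langle g,z\rangle\le\psi(g)+\frac12(R+|m|)^2-\langle g,m\rangle$. Hence $\mathbb Eh_D(g)=O(k)$. Lemma D.2 applies and gives $\mathbb P(Z\in AD)\to1$.

*Step 4: the market.* Let $P$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of $Am$. The columns of $PA$ have norm at most $1$. If $Z\in AD$, then $PZ\in PA(K-m)=PAK$.

Apply Lemma C.2 in the range of $P$, conditionally on $G$. This range has dimension at least $k-1$, so $|PZ|^2/k\to1$ in probability, and
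$$2L\ge\mathbb E\big[|PZ|^2;\ Z\in AD\big]\ge(1-o(1))\,k.$$
This contradicts (D.2). $\square$

## E Remaining Proofs

*Proof of Corollary 4.3.* For the upper bound, use (3.1) and (B.1) if $c\le(\log d)^3$, and use (3.2) otherwise.

For the lower bound, fix any reference market satisfying (2.1), and let $c_0=\inf_dc_d$. Apply Theorems 3.2 and 4.1 with $L=\max\{\mathcal L(B(c)),c_0^2/8\}$. This gives $c\tau\le(1+o(1))F_d(L)$. However, $F_d(c_0^2/8)\sim\frac12c_0\sqrt{2\log d}$, while $c\tau\ge(1-o(1))\,c_0\sqrt{2\log d}$. So $L=\mathcal L(B(c))$ for large $d$. $\square$

*Proof of Theorem 5.1.* Let $C$ and $K$ be the covariance matrix and the constraint in the reference market. With a standard normal variable $g_0$ independent of $g$, put
$$X^0=\sqrt{1-\rho}\,g+\sqrt\rho\,g_01\sim N(0,C),\qquad M^0=\max_{p\in K}\{p^\top X^0-\tfrac12p^\top Cp\}.$$
Apply (A.2) to the market $(0,C)$. It gives $M^0\le|Z||f|$ with $\mathbb E|f|^2\le2L$, so $\mathbb EM^0\le\sqrt{2Ld}$.

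Let $\beta=b/\sqrt{1-\rho}$, which is less than $1$ by (2.1). For $p\in K$, the expression inside the expectation in (A.3) equals
$$\beta\big(p^\top X^0-\tfrac12p^\top Cp\big)+(\theta_0-\beta\sqrt\rho\,g_0)\,1^\top p-\tfrac{1-\beta}2\,p^\top Cp\ \le\ \beta M^0+\frac{(\theta_0-\beta\sqrt\rho\,g_0)^2}{2\rho(1-\beta)}.$$
Hence the gain is at most $\beta\sqrt{2Ld}+O(1)$.

Now take $K=\{p:p^\top Cp\le2L\}$ in every market. Its loss is at most $L$ by Lemma A.1. In the reference market, let $M=\max_{p\in K}\{p^\top X-\frac12p^\top Cp\}$, and let $g^\perp$ be the component of $g$ orthogonal to $1$. Testing with a multiple of $g^\perp$ gives
$$M\ge\omega\sqrt{2L/(1-\rho)}\,|g^\perp|-L.$$
Moreover,
$$\omega\langle g,\hat p\rangle=M+\tfrac12\hat p^\top C\hat p-\zeta1^\top\hat p\ge M-\frac{\zeta^2}{2\rho}.$$
By (A.3), the gain is at least $b\sqrt{2L/(1-\rho)}\,\mathbb E|g^\perp|-O(L)$. Since $\mathbb E|g^\perp|\sim\sqrt d$ and $L=o(\sqrt{Ld})$, the result follows. $\square$

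*The James-Stein strategy.* Let $z=\theta^\top C^{-1}\theta$, and let $N$ be Poisson with mean $z/2$. The risk formula of James and Stein (1961) and Jensen's inequality give
$$U=\frac12\Big(z-d+\mathbb E\frac{(d-2)^2}{d-2+2N}\Big)\ge-1+\frac{z^2}{2(d-2+z)}.$$
So the loss is at most $1$. In the reference market, $\mathbb Ez\ge\alpha(d-1)$. The right-hand side is convex and increasing in $z$, so the gain is at least
$$(1+o(1))\,\frac{\alpha^2d}{2(1+\alpha)}=(1+o(1))\,\frac{b^2d}{2(1-\rho)}.$$
Inequality (A.4) with $K=\mathbb R^d$ gives the matching upper bound for every strategy. $\square$
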